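# The Query Complexity of Boosting without Weak Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Telgarsky (2012) extended the weak learning rate to a quantity that is positive on every boosting instance, and showed that coordinate descent comes within $\epsilon$ of the optimal risk in $O(1/\epsilon)$ rounds. This paper asks what an arbitrary booster can achieve on $m$ examples when the loss-independent version of that quantity is at least $\gamma$.

- For the exponential loss, $\Theta(\ln^2(m)/(\gamma^2\epsilon))$ calls to the weak learner are necessary and sufficient, once $m$ exceeds a fixed polynomial in $1/(\gamma\epsilon)$.
- For the logistic loss, $m^{\Omega(1)}$ calls are necessary even when $\gamma$ and $\epsilon$ are constants.
- For both losses, an $\epsilon$-optimal combination of $O(\gamma^{-2}\ln(m)\ln(m/\epsilon))$ weak learners always exists. Finding one can therefore take a number of calls superpolynomial in its size.

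The lower bounds hold for deterministic boosters given the best weak learner, and for randomized boosters given one within any fixed factor of the best.

## 1 Introduction

Under the weak learning assumption, the cost of boosting is well understood. With weak learning rate $\gamma$, AdaBoost needs $O(\ln(1/\epsilon)/\gamma^2)$ rounds (Freund and Schapire, 1997). No voting method does better, because smaller accurate ensembles need not exist (Freund, 1995).

Telgarsky (2012) found a way to drop the assumption. The classical rate compares the best available correlation with the total weight on the examples. His generalized rate compares it with the distance to the *dual feasible set*, the weightings under which every weak learner is useless. This led to an $O(1/\epsilon)$ bound for coordinate descent on all instances, and a matching lower bound.

That lower bound concerns one algorithm, on an instance with two weak learners. A booster that reoptimizes its coefficients solves the instance in two calls. It is thus natural to hope that momentum, long steps or corrective updates would turn the generalized rate into a guarantee resembling the classical one, with $\ln(1/\epsilon)$, or at least $1/\sqrt\epsilon$, in place of $1/\epsilon$.

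This paper shows that no such improvement is possible without paying a power of the sample size. For the exponential loss it determines the optimal number of calls up to a constant factor. It also separates the exponential and logistic losses for every algorithm, although $O(\ln(1/\epsilon)/\gamma^2)$ calls suffice for both under weak learnability.

### 1.1 Outline

Section 2 defines the query model. Section 3 gives upper bounds on the number of queries and on ensemble size. The second of these shows that the usual route to lower bounds, through sparsity, is closed.

Section 4 reduces the lower bounds to hiding a direction that improves one margin while leaving many others at zero. Section 5 hides such a direction along a chain, of which each query uncovers one link.

### 1.2 Related Work

The closest results are the $\Omega(1/\epsilon)$ bounds of Telgarsky (2012) for the logistic loss and of Mukherjee, Rudin and Schapire (2013) for the exponential loss. Both are for coordinate descent. Lu et al. (2020) accelerate gradient boosting, under an angle condition that requires the weak learners to span $\mathbb R^m$.

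A weak learner is a kind of linear minimization oracle. The standard $\Omega(1/\epsilon)$ bounds for such oracles use instances with no sparse approximate solution (Shalev-Shwartz, Srebro and Zhang, 2010; Jaggi, 2013; Lan, 2013). By Theorem 3.3, these arguments cannot give the present results. Grimmer and Liu (2026) use a chain and a resisting oracle to obtain $\Omega(1/\sqrt\epsilon)$ over strongly convex sets, and Pokutta (2026) treats randomized methods on their instances.

Weibel et al. (2026) hide a chain from randomized online learners, adding a small ball to the feasible set to absorb uninformed queries. Here a ball would make every margin vector reachable. Moreover, the generalized rate obliges the weak learner to respond to arbitrarily faint correlations. This is the main obstacle in Section 5.2.

Several tools are borrowed. Chains and resisting oracles go back to Nemirovski and Yudin (1983) and Nesterov (2004), and Section 5.1 uses the classical renorming that makes a basis monotone. Section 5.2 combines Kashin's theorem, in the form used by Lyubarskii and Vershynin (2010), with a moving cut in the style of distributed lower bounds (Peleg and Rubinovich, 2000). Theorem 3.2 uses the usual Frank–Wolfe analysis (Jaggi, 2013). Theorem 3.3 combines the sampling of ensembles (Schapire et al., 1998) with recursion on residuals, as in Sherman (2017).

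## 2 Setup

An instance is a nonzero matrix $A\in[-1,1]^{m\times n}$ with $m\ge2$, where $A_{ij}=-y_ih_j(x_i)$. The loss $g$ is either exponential, $g(z)=e^z$, or logistic, $g(z)=\ln(1+e^z)$. Write
$$F(x)=\frac1m\sum_{i=1}^m g(x_i),\qquad \bar F_A=\inf_{x\in\operatorname{Im}(A)}F(x).$$
A vector $x\in\operatorname{Im}(A)$ is *$\epsilon$-optimal* if $F(x)\le\bar F_A+\epsilon$. Throughout, $\epsilon\in(0,1]$, and inequalities between vectors are coordinatewise.

The dual feasible set and the distance to it are
$$\Phi_A=\operatorname{Ker}(A^\top)\cap\mathbb R^m_+,\qquad \mathsf D_A(\phi)=\min_{\psi\in\Phi_A}\|\phi-\psi\|_1 .$$

**Definition 2.1** (Telgarsky, 2012, Section 4). The generalized weak learning rate is
$$\gamma(A)=\inf_{\phi\in\mathbb R^m_+\setminus\Phi_A}\frac{\|A^\top\phi\|_\infty}{\mathsf D_A(\phi)}.$$

In Telgarsky's notation this is $\gamma(A,\mathbb R^m_+)$. He shows that it is positive, and that it equals the classical rate on weak learnable instances, where $\Phi_A=\{0\}$. It is at most 1, since $A^\top\phi=A^\top(\phi-\psi)$ for $\psi\in\Phi_A$.

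**Definition 2.2.** A *weak learner* answers each query $\phi\in\mathbb R^m_+$ with a column $a$ of $A$. The answer may also depend on the round number. The weak learner

- has *edge* $\gamma$ if always $|\langle\phi,a\rangle|\ge\gamma\,\mathsf D_A(\phi)$;
- is *$\delta$-accurate* if always $|\langle\phi,a\rangle|\ge(1-\delta)\|A^\top\phi\|_\infty$;
- is *exact* if it always returns the first column maximizing $|\langle\phi,a\rangle|$.

A *booster* knows $m,g,\gamma,\epsilon$. It makes $T$ adaptive queries, sees the returned columns in full, and outputs any linear combination of them.

The exact weak learner has edge $\gamma(A)$, and no weak learner has a larger one. The booster's computation and coefficients are unrestricted, and its queries need not be gradients.

## 3 Upper Bounds

Both upper bounds rest on one observation: after truncation, an ensemble of any norm is controlled by the dual distance. For $b>0$, let $x^{(b)}$ have coordinates $\max\{x_i,-b\}$.

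**Lemma 3.1.** If $x\in\operatorname{Im}(A)$ and $x\le b\mathbf 1$, then $\langle\phi,x^{(b)}\rangle\ge-b\,\mathsf D_A(\phi)$ for every $\phi\in\mathbb R^m_+$.

*Proof.* For $\psi\in\Phi_A$, we have $\langle\psi,x^{(b)}\rangle\ge\langle\psi,x\rangle=0$. Since $\|x^{(b)}\|_\infty\le b$,
$$\langle\phi,x^{(b)}\rangle\ge\langle\phi-\psi,x^{(b)}\rangle\ge-b\|\phi-\psi\|_1.\qquad\blacksquare$$

### 3.1 Number of Queries

**Theorem 3.2.** Given any weak learner with edge $\gamma>0$, a deterministic booster finds an $\epsilon$-optimal vector with at most $m$ queries, for either loss. For the exponential loss, $\lceil16\ln^2(m)/(\gamma^2\epsilon)\rceil$ queries also suffice.

The first bound explains why lower bounds for unrestricted boosters must let $m$ grow.

*Proof.* The duality theorem of Telgarsky (2012, Section 3) states that
$$m\bar F_A=\max_{\psi\in\Phi_A}-\sum_ig^*(\psi_i),$$
where $g^*$ is the Fenchel conjugate and the maximum is attained. Let $A'$ consist of a zero column and the columns seen so far, and query its dual optimum $\psi$. If the answer $a$ has $\langle\psi,a\rangle=0$, then $\psi\in\Phi_A$, so $\bar F_{A'}=\bar F_A$. Otherwise $a\notin\operatorname{Im}(A')$, and the rank increases. Hence $\bar F_{A'}=\bar F_A$ after at most $m$ queries.

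Now take the exponential loss. If $\epsilon<2/m$, the first bound implies the second, so assume $\epsilon\ge2/m$. Set $b=\ln m$, $B=b/\gamma$ and $\Lambda=\ln F$. The function $\Lambda$ is convex, has nonnegative gradient, and satisfies
$$\Lambda(x+y)\le\Lambda(x)+\langle\nabla\Lambda(x),y\rangle+\tfrac12\|y\|_\infty^2.$$
Starting from $x_0=0$, query $\phi_t=\nabla\Lambda(x_t)$. Let $v_t$ be the answer, signed so that $\langle\phi_t,v_t\rangle\le0$, and put
$$x_{t+1}=x_t+\alpha_t(Bv_t-x_t),\qquad\alpha_t=2/(t+2).$$

Fix $x\in\operatorname{Im}(A)$ with $F(x)\le1$. Then $x\le b\mathbf 1$, so Lemma 3.1 gives $\langle\phi_t,Bv_t\rangle\le\langle\phi_t,x^{(b)}\rangle$. Since $\|Bv_t-x_t\|_\infty\le2B$, the gaps $\Delta_t=\Lambda(x_t)-\Lambda(x^{(b)})$ obey
$$\Delta_{t+1}\le(1-\alpha_t)\Delta_t+2\alpha_t^2B^2.$$
Induction gives $\Delta_T\le8B^2/(T+2)$ for $T\ge1$, which is at most $\epsilon/2$ for the stated $T$.

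Output the better of $x_T$ and $0$, and call it $y$. As $F(y)\le1$ and $1-e^{-s}\le s$,
$$F(y)\le F(x^{(b)})+\epsilon/2\le F(x)+1/m+\epsilon/2\le F(x)+\epsilon.$$
Take the infimum over $x$. $\blacksquare$

### 3.2 Ensemble Size

**Theorem 3.3.** For either loss, if $\gamma(A)\ge\gamma$, then some $\epsilon$-optimal vector is a combination of at most
$$\big(8\gamma^{-2}\ln(2m)+1\big)\,\big\lceil\log_2(16m/\epsilon^2)\big\rceil$$
columns.

The proof, in Appendix B.1, repeatedly halves the residual to a near-optimal vector. It needs to know that vector, and so does not yield a booster.

## 4 Structure of the Hard Instances

Both constructions describe a weak learner by a triple $\omega=(\sigma,X,Y)\in\mathbb R\times\mathbb R^M\times\mathbb R^N$. The risk will reward increasing $\sigma$, penalize $X$ heavily, and nearly ignore $Y$. The coordinates $Y$ serve to keep $\gamma(A)$ large.

Let $\rho(z)=g(z)+g(-z)-2g(0)$. For both losses $\rho$ is even, convex and nonnegative, and
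$$\rho(1)\ge1/5,\qquad g(-1/2)-g(-1)\ge0.16,\qquad g(-1)\le1/e.$$
For the exponential loss $z^2\le\rho(z)\le e^{|z|}$, and for the logistic loss $\rho(z)\le|z|$.

Fix a scale $b$, and suppose that
$$b\ge1,\qquad \frac1m\le\epsilon\le\frac1{400},\qquad M\le\frac m4,\qquad(N+1)\rho(b)\le\epsilon m.\tag{1}$$

**Definition 4.1.** Let $r=\lfloor m/(4M)\rfloor$ and $p=\lceil14\epsilon m\rceil$. The linear map $Z$ sends $(\sigma,X,Y)$ to the vector in $\mathbb R^m$ that lists

- each of $\pm\sigma$ and $\pm Y_i$ once,
- each of $\pm X_i$ exactly $r$ times,
- $-\sigma$ another $p$ times,

followed by zeros. A finite list $\mathcal W\subset[-1,1]^{1+M+N}$ defines the instance $A$ with columns $Z\omega$, $\omega\in\mathcal W$. Write $W=\operatorname{span}\mathcal W$. A *planted point* is an element $(1,0,Y)\in W$ with $\|Y\|_\infty\le b$.

By (1), the three groups use at most $10\epsilon m+m/2+15\epsilon m<m$ coordinates, and $rM\ge m/8$.

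**Lemma 4.2.** For $\phi\in\mathbb R^m_+$,
$$\mathsf D_A(\phi)\le\max\{\langle Z^\top\phi,\omega\rangle:\omega\in W,\ \|\omega\|_\infty\le1\}.$$

*Proof.* The map $Z$ preserves the $l^\infty$ norm. By norm duality, the right side is therefore the $l^1$ distance from $\phi$ to $\operatorname{Ker}(A^\top)$. Let $\phi+z$ be a closest point of that kernel. Each row $i$ of $A$ has its negation as some row $i'$. Put
$$z'=\sum_{z_i>0}z_i\mathbf e_i+\sum_{z_i<0}|z_i|\mathbf e_{i'}.$$
Then $z'\ge0$, $A^\top z'=A^\top z$ and $\|z'\|_1=\|z\|_1$. In particular $\phi+z'\in\Phi_A$. $\blacksquare$

The next lemma says that a successful booster must approximately reproduce the first two components of a planted point.

**Lemma 4.3.** Suppose there is a planted point. If $Z(\sigma,X,Y)$ is $\epsilon$-optimal, then $\sigma>1/2$ and $\frac1M\sum_i\rho(X_i)\le64\epsilon$.

*Proof.* By construction,
$$m\big(F(Z\omega)-g(0)\big)=\rho(\sigma)+\sum_i\rho(Y_i)+r\sum_i\rho(X_i)+p\big(g(-\sigma)-g(0)\big).$$
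At a planted point the first three terms total at most $\epsilon m$. Thus $\epsilon$-optimality implies
$$\frac rm\sum_i\rho(X_i)+\frac pm\,g(-\sigma)\le2\epsilon+\frac pm\,g(-1).$$
If $\sigma\le1/2$, this gives $14\epsilon\cdot0.16\le2\epsilon$, which is false. Finally, the right side is at most $2\epsilon+15\epsilon/e\le8\epsilon$, and $r/m\ge1/(8M)$. $\blacksquare$

The goal of Section 5 is to force every output after $T$ queries to satisfy
$$\frac{\|X\|_2}{\sqrt M}\ \ge\ \frac{\mu\,b\,|\sigma|}{\gamma\sqrt T}\tag{2}$$
for a constant $\mu>0$. The two losses differ in how large a scale $b$ they permit in (1): about $\ln m$ for the exponential loss, and a power of $m$ for the logistic loss.

**Proposition 4.4.** For all $\mu\in(0,1]$ and $C_0\ge1$ there is $c>0$ with the following property. Let $\gamma\in(0,1]$, let $T,M,N$ be positive integers with $M+N+1\le C_0T^4$, and suppose that either

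1. $g$ is exponential, $\epsilon\le c$, $m\ge(\gamma\epsilon)^{-20}$, $T\le c\ln^2(m)/(\gamma^2\epsilon)$ and $b=\frac12\ln m$; or
2. $g$ is logistic, $\epsilon=1/400$, $(M+N+1)\sqrt{MT}\le cm$ and $b=2\sqrt{MT}/\mu$.

Then (1) holds. If there is a planted point, no $Z(\sigma,X,Y)$ satisfying (2) is $\epsilon$-optimal.

*Proof.* In the first case $m\ge c^{-20}$, so for small enough $c$,
$$\frac{M+N+1}{\epsilon}\le\frac{C_0\ln^8m}{(\gamma\epsilon)^8}\le C_0\,m^{2/5}\ln^8m\le\sqrt m.$$
Since $\rho(b)\le\sqrt m$, (1) follows. If $\sigma>1/2$ and (2) holds, then for $c\le\mu^2/1024$,
$$\frac1M\sum_i\rho(X_i)\ge\frac{\|X\|_2^2}M>\frac{\mu^2\ln^2m}{16\gamma^2T}\ge64\epsilon.$$

In the second case $\rho(b)\le b$, so (1) holds for $c\le\mu/800$. If $\sigma>1/2$ and (2) holds, then $\|X\|_1/M\ge\|X\|_2/M\ge1$. Jensen's inequality gives $\frac1M\sum_i\rho(X_i)\ge\rho(1)>64\epsilon$.

In both cases Lemma 4.3 finishes the proof. $\blacksquare$

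## 5 Lower Bounds

### 5.1 Deterministic Boosters

**Theorem 5.1.** There is a universal $c>0$ with the following property. Let $\gamma\in(0,1]$ and $T\ge1$, and suppose that either

1. $g$ is exponential, $\epsilon\le c$, $m\ge(\gamma\epsilon)^{-20}$ and $T\le c\ln^2(m)/(\gamma^2\epsilon)$; or
2. $g$ is logistic, $\epsilon=1/400$ and $T\le c\,m^{1/3}$.

For every deterministic booster making $T$ queries, there is an instance with $m$ rows and $\gamma(A)\ge\gamma$ on which its output, using the exact weak learner, is not $\epsilon$-optimal.

The first case matches Theorem 3.2 in all three parameters. Both cases allow $\gamma=1$, the largest possible rate. With $\gamma=1$ and the logistic loss, Theorem 3.3 provides a good ensemble of size $O(\ln^2m)$, yet $\Omega(m^{1/3})$ queries are needed to find any good ensemble.

In the construction, $X$ records the differences along a chain $u_0,\dots,u_T$, and $Y$ records the same for every prefix of the chain. The class of weak learners is closed under taking prefixes. A best answer thus never has to extend past the part of the chain that the query detects.

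*Proof.* Set $M=6T$, $N=(T+1)M$ and $\mu=1/\sqrt2$. Then $M+N+1\le19T^2$ and $(M+N+1)\sqrt{MT}\le47T^3$. For small $c$, Proposition 4.4 therefore applies and specifies $b$.

**The instance.** The adversary will choose mutually orthogonal vectors $w_1,\dots,w_T\in[-1,1]^M$, each with at least $M/2$ entries equal to $\pm1$. Put $w_0=w_{T+1}=0$. For $u=(u_0,\dots,u_T)\in\mathbb R^{T+1}$, let $\Pi_ku$ be $u$ with all coordinates after $u_k$ set to zero, and define
$$X(u)=\sum_{j=1}^T(u_j-u_{j-1})w_j=\sum_{j=0}^Tu_j(w_j-w_{j+1}),$$
$$\omega(u)=\big(\gamma u_0/b,\ X(u),\ \gamma X(\Pi_0u),\dots,\gamma X(\Pi_Tu)\big),$$
$$P=\{u:\|X(\Pi_ku)\|_\infty\le1\text{ for }0\le k\le T\}.$$
Each $w_j-w_{j+1}$ is nonzero, so $P$ is a bounded symmetric polytope with the origin in its interior. Since $X(\Pi_0u)=-u_0w_1$, points of $P$ have $|u_0|\le1$, and hence $\|\omega(u)\|_\infty\le1$.

The polytope $P_k=\Pi_kP$ equals $\{u\in P:\Pi_ku=u\}$. Both $P_k$ and the restriction of $\omega$ to it depend only on $w_1,\dots,w_{k+1}$. Let $\mathcal W$ list $\omega(u)$ for the vertices $u$ of $P_0$, then of $P_1$, and so on up to $P_T=P$, lexicographically within each group. Then $W=\omega(\mathbb R^{T+1})$.

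If $\|\omega(u)\|_\infty\le1$, then $\gamma u\in P$. Lemma 4.2 thus gives $\gamma\,\mathsf D_A(\phi)\le\|A^\top\phi\|_\infty$, that is, $\gamma(A)\ge\gamma$. The choice $u=(b/\gamma)\mathbf 1$ gives the planted point $(1,0,-bw_1,\dots,-bw_{T+1})$.

**The adversary.** For the $t$-th query write $Z^\top\phi_t=(\alpha_t,\xi_t,\zeta_{t,0},\dots,\zeta_{t,T})$, and set $\xi_{t,j}=\xi_t+\gamma\sum_{k\ge j}\zeta_{t,k}$. For $j\ge1$,
$$\langle\phi_t,Z\omega(\mathbf e_j)\rangle=\langle\xi_{t,j},w_j-w_{j+1}\rangle.\tag{3}$$
On receiving $\phi_t$, consider the subspace orthogonal to $w_1,\dots,w_{t-1}$ and to $\xi_{s,t-1},\xi_{s,t}$ for all $s\le t$. Its codimension is at most $3T=M/2$. Let $w_t$ be a vertex of its intersection with $[-1,1]^M$. Such a vertex has at least $M/2$ entries $\pm1$, as required. Answer with the first best column among those coming from $P_0,\dots,P_{t-1}$, all of which are now determined.

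Once every $w_j$ has been chosen, (3) vanishes whenever $j\ge t$. So $\langle\phi_t,Z\omega(u)\rangle$ is unchanged when $u$ is replaced by $\Pi_{t-1}u$, and its largest absolute value over $P$ is attained at a vertex of $P_{t-1}$. The adversary's answers are therefore those of the exact weak learner on the final instance.

**The output.** Every answer has $u_T=0$, so the output is $Z\omega(u)$ with $u_T=0$. By orthogonality and Cauchy–Schwarz,
$$\frac{\|X(u)\|_2^2}M\ge\frac12\sum_{j=1}^T(u_j-u_{j-1})^2\ge\frac{u_0^2}{2T}=\frac{b^2\sigma^2}{2\gamma^2T}.$$
This is (2), and Proposition 4.4 completes the proof. $\blacksquare$

### 5.2 Randomized Boosters

The preceding proof uses exact orthogonality, and the customary substitute of near-orthogonality fails. A random query orthogonal to the known links correlates faintly with all the unknown ones. Since the edge condition is relative to $\mathsf D_A(\phi)$, the answer would have to involve unknown links. A different instance is needed.

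**Theorem 5.2.** For every $\delta\in(0,1/2]$ there is $c>0$ with the following property. Let $\gamma\in(0,c]$ and $T\ge1$, and suppose that either

1. $g$ is exponential, $\epsilon\le c$, $m\ge(\gamma\epsilon)^{-20}$ and $T\le c\ln^2(m)/(\gamma^2\epsilon)$; or
2. $g$ is logistic, $\epsilon=1/400$ and $T\le c\,m^{2/13}$.

For every randomized booster making $T$ queries, there are an instance with $m$ rows and a $\delta$-accurate weak learner with edge $\gamma$ such that the output is $\epsilon$-optimal with probability at most $1/12$.

The new chain consists of vectors, and its links are random rotations. The weak learner may reveal the action of every rotation in a few directions. What remains hidden is the image of one particular vector under their product, as the next lemma makes precise.

**Lemma 5.3.** Let $R_1,\dots,R_\ell$ be independent Haar orthogonal $d\times d$ matrices, and let $\theta_0=\mathbf e_1$ and $\theta_j=R_j\theta_{j-1}$. Consider a randomized procedure with $\ell-1$ phases. In phase $t$ it adaptively requests products $R_jv$ or $R_j^\top v$ with $j>t$, and afterwards is shown all of $R_t$. Suppose each matrix is used in at most $q$ products in total, where $1\le q\le d/2$. If the procedure ends by outputting a unit vector $v$, then
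$$\mathbb E\langle v,\theta_\ell\rangle^2\le2q\ell/d.$$

(The proof is in Appendix B.2.)

To pass between Euclidean norms and bounded entries, Appendix A provides a universal $\kappa\in(0,1]$ and, for each $k$, two maps. The first is a linear map $Q:\mathbb R^{2k}\to\mathbb R^k$. The second is a map $\iota$ from the Euclidean unit ball of $\mathbb R^k$ to $[-1,1]^{2k}$. They satisfy
$$\|Qx\|_2\le\frac{\|x\|_2}{\sqrt{2k}}\le\|x\|_\infty,\qquad Q\iota(v)=\kappa v.\tag{4}$$

*Proof of Theorem 5.2.* Set
$$\ell=T+1,\qquad d=64\ell^3,\qquad M=2\ell d,\qquad N=2(\ell+1)d,$$
$$\eta=\frac\delta2,\qquad\beta=\frac2{\sqrt\eta},\qquad\gamma'=\frac{2\gamma}{\eta\kappa},\qquad\mu=\frac{\kappa^2\delta^{3/2}}{32}.$$
Here $M+N+1=O(T^4)$ and $(M+N+1)\sqrt{MT}=O(T^{13/2})$. For small $c$, we have $\gamma'\le1$, and Proposition 4.4 applies and specifies $b$. Draw $R_j$ and $\theta_j$ as in Lemma 5.3.

**The instance.** Let $U$ be the space of sequences $u=(u_0,\dots,u_\ell)$ in $\mathbb R^d$ with $u_0=s(u)\mathbf e_1$ for a scalar $s(u)$. Define the links $(Lu)_j=u_j-R_ju_{j-1}$ for $1\le j\le\ell$, and the symmetric convex body
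$$\mathcal C=\{u\in U:\max_j\|u_j\|_2\le1,\ \|Lu\|_2\le\beta\}.$$
It contains every $u$ with $\max_j\|u_j\|_2\le1/\sqrt\ell$. Let $\Gamma\subset U$ be the coordinate grid of spacing $\eta/\sqrt{\ell d}$. Then $\mathcal C\cap\Gamma$ spans $U$, and coordinatewise rounding to $\Gamma$ makes an error lying in $(\eta/2)\mathcal C$.

Split $Y$ into blocks $Y_0,\dots,Y_\ell\in\mathbb R^{2d}$, and define the linear maps
$$\mathcal Q(\sigma,X,Y)=(\sigma,\ QX,\ QY_0,\dots,QY_\ell),$$
$$\mathcal Bu=\big(\gamma's(u)/b,\ \kappa Lu/\beta,\ \kappa\gamma'u_0,\dots,\kappa\gamma'u_\ell\big).$$
For $u\in\mathcal C$, put
$$\omega(u)=\big(\gamma's(u)/b,\ \iota(Lu/\beta),\ \gamma'\iota(u_0),\dots,\gamma'\iota(u_\ell)\big).$$
By (4), $\|\omega(u)\|_\infty\le1$ and $\mathcal Q\omega(u)=\mathcal Bu$. With $K=\{w\in\operatorname{Ker}\mathcal Q:\|w\|_\infty\le1\}$, let
$$\mathcal W=\{\eta\,\omega(u)+(1-\eta)w:\ u\in\mathcal C\cap\Gamma,\ w\text{ a vertex of }K\}.$$
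Taking differences for $w$ and $-w$ shows that $\operatorname{Ker}\mathcal Q\subseteq W$. Since $\mathcal C\cap\Gamma$ spans $U$, it follows that $W=\mathcal Q^{-1}(\mathcal BU)$.

The vector $(1,0,b\iota(\theta_0),\dots,b\iota(\theta_\ell))$ is a planted point, because its image under $\mathcal Q$ is $\mathcal Bu$ for $u=(b/\gamma')(\theta_0,\dots,\theta_\ell)$.

**The weak learner.** Given a query $\phi$, write $Z^\top\phi=\mathcal Q^\top h+z$ with $\|z\|_1$ minimal. By norm duality, some vertex $w$ of $K$ has $\langle z,w\rangle=\|z\|_1$. Choose $h,z,w$ by a fixed measurable rule, which does not involve the rotations. Let
$$\pi=\mathcal B^\top h\in U,\qquad\nu=\max_{u\in\mathcal C}\langle\pi,u\rangle,\qquad\Delta=\eta\nu+\|z\|_1.$$
Whenever $\mathcal Q\omega=\mathcal Bu$,
$$\langle Z^\top\phi,\omega\rangle=\langle\pi,u\rangle+\langle z,\omega\rangle.\tag{5}$$
Applied to the elements of $\mathcal W$, this gives $\|A^\top\phi\|_\infty\le\Delta$. If $\mathcal Q\omega=\mathcal Bu$ and $\|\omega\|_\infty\le1$, then (4) gives $\kappa\gamma'u\in\mathcal C$. Hence, by Lemma 4.2 and $\eta\kappa\gamma'=2\gamma\le1$,
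$$\mathsf D_A(\phi)\le\frac\nu{\kappa\gamma'}+\|z\|_1\le\frac\Delta{2\gamma}.$$
An answer with correlation at least $(1-\delta)\Delta$ is therefore $\delta$-accurate and has edge $\gamma$.

In round $t$, the weak learner cuts the chain at links $t-1$ and $t$ (only link 1 when $t=1$). That is, it uses
$$\mathcal C_t=\Big\{u\in U:\max_j\|u_j\|_2\le1,\ \sum_{j\notin\{t-1,t\}}\|(Lu)_j\|_2^2\le\beta^2\Big\}\supseteq\mathcal C.$$
Each omitted link has norm at most 2, so on $\mathcal C_t$ we have $\|Lu\|_2^2\le\beta^2+8=(1+2\eta)\beta^2$. Thus $(1-\eta)\mathcal C_t\subseteq\mathcal C$.

Let $\bar u$ be the maximizer of $\langle\pi,\cdot\rangle$ over $\mathcal C_t$ of least Euclidean norm, and let $u$ be the rounding of $(1-3\eta/2)\bar u$ to $\Gamma$. Before rounding, this point lies in $(1-\eta/2)\mathcal C$. So $u\in\mathcal C\cap\Gamma$, and
$$\langle\pi,u\rangle\ge(1-3\eta/2)\nu-(\eta/2)\nu=(1-\delta)\nu.$$
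The answer is $Z(\eta\,\omega(u)+(1-\eta)w)$. By (5), its correlation with $\phi$ is at least
$$\eta(1-\delta)\nu-\eta\|z\|_1+(1-\eta)\|z\|_1=(1-\delta)\Delta.$$

**Simulating a round.** We show that round $t$ can be carried out as phase $t$ of Lemma 5.3, at the start of which $R_1,\dots,R_{t-1}$ are known.

The block $\pi_j$ depends on the rotations only through one product of $R_{j+1}^\top$ with a block of $h$, and $\pi_\ell$ does not depend on them at all. In $\mathcal C_t$, the block $u_{t-1}$ appears in no link, so it is optimized separately from the others. Proceed as follows.

1. Compute $\pi_j$ for all $j\ne t-1$.
2. For $j\ge t$ let $G_j=R_j\cdots R_{t+1}$, with $G_t=I$, and compute the vectors $G_j^\top\pi_j$ by successive products.
3. Substitute $u_j=G_jy_j$ for $j\ge t$. This preserves norms, and gives $\langle\pi_j,u_j\rangle=\langle G_j^\top\pi_j,y_j\rangle$ and, for $j>t$, $\|(Lu)_j\|_2=\|y_j-y_{j-1}\|_2$. The problem in the variables $u_0,\dots,u_{t-2},y_t,\dots,y_\ell$ is now fully known. Find its least-norm maximizer.
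4. Compute $\bar u_j=G_jy_j$ for $j\ge t$. Scale and round all blocks other than $t-1$, and compute $R_ju_{j-1}$ for $j>t$.
5. Receive $R_t$. Compute $\pi_{t-1}$, then $u_{t-1}$, the remaining links and the answer.

Each $R_k$ with $k>t$ is used in at most $1+(\ell-1)+(\ell-1)+1=2\ell$ products, all before step 5. The whole interaction, including the booster, is thus a procedure as in Lemma 5.3 with $q=2\ell^2$.

**The output.** Let the output be $Z(\sigma,X,Y)$, with $\mathcal Q(\sigma,X,Y)=\mathcal Bu$, and write $s=s(u)=b\sigma/\gamma'$. The procedure can compute $u_\ell=QY_\ell/(\kappa\gamma')$. Let it output a unit vector $v$ with $u_\ell\in\mathbb Rv$.

Lemma 5.3 gives $\mathbb E\langle v,\theta_\ell\rangle^2\le1/16$. By Markov's inequality, with probability at least $11/12$ we have $\langle v,\theta_\ell\rangle^2\le3/4$, and then $\|u_\ell-s\theta_\ell\|_2\ge|s|/2$. On the other hand, $u_0=s\theta_0$ and
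$$u_j-s\theta_j=R_j(u_{j-1}-s\theta_{j-1})+(Lu)_j,$$
so $\|u_\ell-s\theta_\ell\|_2\le\sqrt\ell\,\|Lu\|_2$. On this event, (4) and $\ell\le2T$ give
$$\frac{\|X\|_2}{\sqrt M}\ge\|QX\|_2=\frac{\kappa\|Lu\|_2}\beta\ge\frac{\kappa\,b|\sigma|}{2\beta\gamma'\sqrt\ell}\ge\frac{\mu\,b|\sigma|}{\gamma\sqrt T}.$$
This is (2), so by Proposition 4.4 the output is not $\epsilon$-optimal.

The probability is over the rotations and the booster's coins. By averaging, some fixed choice of rotations gives the same bound over the coins alone. $\blacksquare$

**Remark 5.4.** In both constructions each row is accompanied by its negation. The hard core, meaning the set of examples weighted by some point of $\Phi_A$, is therefore the whole sample, and the optimal risk is attained. There is no conflict with the $O(\ln(1/\epsilon))$ rate that Telgarsky (2012, Section 6.2) proves in this case. Its constant contains a factor of $m$, and it uses a rate $\gamma(A,S)$ with a loss-dependent box $S$. The results here concern $S=\mathbb R^m_+$.

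The lower bounds also hold when the hard core is a nonempty proper subset of the sample. Choose a zero row $i$ and append the column $-\mathbf e_i$. The dual distance becomes $\mathsf D_A(\phi)+\phi_i$, so returning the better of the old answer and the new column has edge $\gamma/2$. A booster for $A$ can simulate this weak learner, and the new column does not affect the other examples.

**Remark 5.5.** The instances use confidence-rated weak learners and very many columns, and the exponent 20 has not been optimized. Two questions remain open. One is whether Theorem 5.2 holds with the exact weak learner, since its constant vanishes as $\delta\to0$ and its cut moves with the round. The other is the true exponent of $m$ for the logistic loss, which for deterministic boosters lies between $1/3$ and $1$.

## A Supporting Result from Convex Geometry

**Theorem A.1** (Kashin, 1977). There is a universal $\kappa\in(0,1]$ such that, for every $k\ge1$, some $k$-dimensional subspace of $\mathbb R^{2k}$ satisfies $\|x\|_1\ge\kappa\sqrt{2k}\,\|x\|_2$ for all its elements $x$.

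To obtain (4), let $J$ map $\mathbb R^k$ linearly onto this subspace with $\|Jv\|_2=\sqrt{2k}\,\|v\|_2$, and put $Q=J^\top/(2k)$. The operator norm of $Q$ is $1/\sqrt{2k}$. The support function of $Q[-1,1]^{2k}$ at $v$ equals $\|Jv\|_1/(2k)\ge\kappa\|v\|_2$, so this set contains the Euclidean ball of radius $\kappa$. Define $\iota(v)$ to be the point of least Euclidean norm in $\{x\in[-1,1]^{2k}:Qx=\kappa v\}$.

## B Deferred Proofs

### B.1 Proof of Theorem 3.3

Let $k=\lfloor8\gamma^{-2}\ln(2m)\rfloor+1$. We first claim that for any $y\in\operatorname{Im}(A)$ and $r>0$ with $y\le r\mathbf 1$, there are a combination $u$ of at most $k$ columns and a vector $y'\in\operatorname{Im}(A)$ such that
$$u+y'\le y^{(r)},\qquad\|y'\|_\infty\le r/2.$$

Let $V$ be $r/\gamma$ times the convex hull of the columns and their negations. For every probability vector $\phi$, Lemma 3.1 gives
$$\min_{v\in V}\langle\phi,v\rangle=-\frac r\gamma\|A^\top\phi\|_\infty\le-r\,\mathsf D_A(\phi)\le\langle\phi,y^{(r)}\rangle.$$
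By the minimax theorem, some $v\in V$ satisfies $v\le y^{(r)}$. Write $v$ as the mean of a random signed column scaled by $r/\gamma$, and let $u$ be the average of $k$ independent draws. By Hoeffding's inequality,
$$\Pr\big[\|u-v\|_\infty>r/2\big]\le2m\,e^{-k\gamma^2/8}<1.$$
Taking a good outcome and $y'=v-u$ proves the claim.

Now choose $x\in\operatorname{Im}(A)$ with $F(x)\le\min\{1,\bar F_A+\epsilon/4\}$, and set $b=4m/\epsilon$. Both losses satisfy $z\le g(z)\le e^z$, so $x\le b\mathbf 1$ and $F(x^{(b)})\le F(x)+\epsilon/4$.

Apply the claim to $(x,b)$, then to $(y',b/2)$, and so on, $\lceil\log_2(16m/\epsilon^2)\rceil$ times in all. After the first application, truncation leaves the residuals unchanged. The sum $\bar u$ of the resulting combinations therefore satisfies $\bar u\le x^{(b)}+(\epsilon/4)\mathbf 1$. Both losses have $0\le g'\le g$, and $F(x^{(b)})\le5/4$, so
$$F(\bar u)\le e^{\epsilon/4}F(x^{(b)})\le F(x^{(b)})+\epsilon/2\le\bar F_A+\epsilon.\qquad\blacksquare$$

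### B.2 Proof of Lemma 5.3

Condition on the procedure's coins. Let $S_j$ be the span of all vectors submitted to $R_j$ and all vectors returned by $R_j^\top$. Then $\dim S_j\le q$, and the products reveal exactly the restriction of $R_j$ to $S_j$. No product involves $R_1$, so $S_1=\{0\}$. Put $S_{\ell+1}=\mathbb Rv$. Let $\mathsf P_j$ be the orthogonal projection onto $S_j$, and let
$$a_j=\|\mathsf P_j\theta_{j-1}\|_2,\qquad1\le j\le\ell+1.$$

Given the history at any moment, the matrices not yet shown are independent, and each is uniform among the orthogonal matrices consistent with its products so far. This follows by induction: a request is determined by the history, and its reply fixes one further value of a single matrix.

Let $H_j$ be the history just before $R_j$ is shown, and let $H_\ell$ be the entire history. Then $H_j$ determines $\theta_{j-1}$, $S_j$ and the restriction of $R_j$ to $S_j$. It also determines $S_{j+1}$. For $j<\ell$ this is because every product involving $R_{j+1}$ is requested before $R_j$ is shown, and for $j=\ell$ it is because the history determines $v$.

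Conditionally on $H_j$,
$$\theta_j=R_j\mathsf P_j\theta_{j-1}+\xi,$$
where the first term is known and has norm $a_j$, and $\xi$ is uniform on a centered sphere of radius at most 1 in $(R_jS_j)^\perp$. Thus $\xi$ has mean zero and covariance at most $I/(d-q)$. It follows that
$$\mathbb E[a_{j+1}^2\mid H_j]\le a_j^2+\frac{\dim S_{j+1}}{d-q}\le a_j^2+\frac{2q}d.$$
Sum over $j=1,\dots,\ell$, using $a_1=0$ and $a_{\ell+1}=|\langle v,\theta_\ell\rangle|$. $\blacksquare$
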